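\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{Optimal Conformal Counterfactual Inference with Synthetic Labels\\ under Exact and Approximate Importance Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how narrow a counterfactual prediction interval can be if it must have finite-sample, high-probability coverage when the importance weights are known only up to an error budget. Synthetic data-powered conformal counterfactual inference (SP-CCI) pays for weight errors with an additive penalty, and its efficiency theorem compares it with one competitor. We compare with all valid calibration rules. At a given distribution, we find the optimal quantiles of the interval width, including the exact constant of the sampling term. The result covers convex budgets of any size, including zero, and both fixed and vanishing failure probabilities $\delta$. We also find a sharp threshold for the role of synthetic labels. With $n$ treated units, $\delta\to0$, and weight errors of order at most $\sqrt{\log(1/\delta)/n}$, one explicit rule is optimal at every regular distribution, whatever the generator. For larger errors no rule has this property, and the quality of the generator affects the rate itself.
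\end{abstract}

\section{Introduction}

\subsection{Context and Motivation}

A hospital holds records of a few patients who received a new therapy and of many who did not. For an untreated patient with covariates $X$, it wants an interval for the outcome $Y(1)$ that the therapy would have produced. Conformal counterfactual inference \cite{lei} calibrates such an interval on the treated records, using importance weights to account for the difference between the two groups.

The SP-CCI method of Farzaneh, Zecchin and Simeone \cite{fzs} also uses the untreated records, which it labels with a pre-trained generator. That paper gives three guarantees. With exact weights, miscoverage is at most $\alpha$ with probability $1-\delta$. With weight errors $\epsilon$ and $\tilde\epsilon$ in the two arms, the same holds after adding $\epsilon+\tilde\epsilon$ to the estimated miscoverage. Finally, as $\delta\to0$ and the sample grows, the variant SP-CCI++ is no wider than Hoeffding calibration on the treated data.

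These results do not say how much of the remaining width is necessary. We answer this question and give a method that removes the rest.

\textbf{Scope:} We keep the interval family of \cite{fzs} and optimize over all ways of choosing its widening parameter.

\textbf{Coverage guarantee:} Coverage holds at every sample size and for every generator. The exact constants are asymptotic and require the conditions in Sec.~\ref{sec:theory}.

\subsection{Further Related Work and Main Contributions}

Finite-sample coverage under interval-valued weights was obtained in \cite{pdlb,jrc}, and \cite{jrc} proves a sharpness result for robust prediction under such bounds. For known weights, \cite{pou1} gives a worst-case lower bound on the order of the coverage error, and \cite{pou2} gives an efficient threshold with an asymptotic guarantee. We obtain matching constants at each distribution, among rules with finite-sample validity, for exact and inexact weights. Appendix~\ref{app:related} discusses other work and the origins of our techniques. Our contributions are the following.

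$\bullet$ \textbf{Methodology:} We introduce \emph{certified SP-CCI}, which replaces the debiased estimate and its penalty with a pointwise dual bound. It is valid under any convex error budget (Proposition~\ref{prop:valid}).

$\bullet$ \textbf{Theory:} We identify the optimal widening (Theorem~\ref{thm:main}). For exact weights and small budgets, one rule attains it with any generator (Theorem~\ref{thm:small}). This extends the efficiency theorem of \cite{fzs} from one competitor to all valid ones. The allowed size of the budget is sharp (Theorem~\ref{thm:sharp}). For fixed budgets, an accurate generator attains the optimum (Theorem~\ref{thm:fixed}).

$\bullet$ \textbf{Applications:} We evaluate the optimum in closed form in three cases. In particular, the penalty $\epsilon+\tilde\epsilon$ can be reduced to at most $\epsilon/2$.

\section{Problem Definition}

We work with potential outcomes under strong ignorability and condition on the arm sizes $n=n_1$ and $n_0$, where $2\le n\le n_0$. Covariates lie in a standard Borel space. The treated data $\mathcal D_1$ are i.i.d.\ pairs $(X_i,Y_i)\sim P$, with $Y=Y(1)$ and covariate law $P_1$. The independent control data $\mathcal D_0$ have i.i.d.\ covariates $\tilde X_j\sim P_0$. We write $\E,\Var$ for moments under $P$, and $\E_0,\Var_0$ for moments under $P_0$. Let $r=dP_0/dP_1$.

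The test covariate has law $pP_1+\bar pP_0$, where $p\in[0,1)$ is known and $\bar p=1-p$. An untreated test unit corresponds to $p=0$. The whole population, which the weights of \cite{fzs} target, corresponds to $p=\Pr(T=1)$. Put $w(\rho)=p+\bar p\rho$. Given pre-trained quantile regressors, define
\[
\Gamma_\eta(x)=[\hat q_{\rm lo}(x)-\eta,\ \hat q_{\rm hi}(x)+\eta],\qquad
S=\max\{\hat q_{\rm lo}(X)-Y,\ Y-\hat q_{\rm hi}(X)\},
\]
and let $\ell_\eta=\mathbf 1\{S>\eta\}$ and $m_\eta(x)=\E[\ell_\eta\mid X=x]$. The miscoverage of $\Gamma_\eta$ is $L_\eta=\E[w(r(X))\ell_\eta]$.

A \emph{budget} consists of known bounded measurable functions $0\le a(x)\le b(x)$ and $\varphi(x,\rho)$, with $\varphi$ convex and Lipschitz in $\rho\in[a(x),b(x)]$. A model is \emph{admissible} if
\begin{equation}\label{eq:budget}
a\le r\le b\qquad\text{and}\qquad \E\,\varphi(X,r(X))\le0 .
\end{equation}
A \emph{band} has $\varphi\equiv-1$, and exact weights are the band with $a=b$. The choice $\varphi=|\rho-\hat r(x)|^d-\epsilon^d$ bounds the $L^d$ error of an estimate $\hat r$.

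A \emph{rule} is any measurable, possibly randomized, map from the data to $\hat\eta\in[-\infty,\infty]$. It may use the control outcomes and any generator. Given $\alpha\in(0,1)$ and $\delta\in(0,1/2]$, it is \emph{valid} if
\begin{equation}\label{eq:pac}
\Pr(L_{\hat\eta}\le\alpha)\ge1-\delta\quad\text{under every admissible model.}
\end{equation}
Our goal is to make $\hat\eta$ as small as possible subject to \eqref{eq:pac}. Taking the positive part of $\hat\eta$ recovers the convention $\eta\ge0$ of \cite{fzs}.

\section{Background: Synthetic Data-Powered Calibration}\label{sec:background}

SP-CCI uses the weights $w=w(r)$ and $\tilde w=w(r)/r$, and proceeds as follows.

\textbf{1. Estimate the miscoverage:} Average the $\tilde w$-weighted losses of synthetic labels over $\mathcal D_0$. Add the $w$-weighted average over $\mathcal D_1$ of the real loss minus the synthetic loss.

\textbf{2. Add a margin:} Add a Hoeffding term. If only estimates with $|\hat w-w|\le\epsilon$ and $|\hat{\tilde w}-\tilde w|\le\tilde\epsilon$ are available, also add $\epsilon+\tilde\epsilon$. Both weights are monotone in $r$, so these two conditions define a band.

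\textbf{3. Select the widening:} Compare the resulting bound with $\alpha$, following \cite{rcps}.

SP-CCI++ mixes over a coefficient that multiplies the synthetic terms. Its benchmark $\hat\eta(0)$ uses exact weights and real data only. With the range $R_0=\sup_x w(r(x))$ that Hoeffding's inequality requires, the benchmark is
\begin{equation}\label{eq:real}
\hat\eta(0)=\inf\Big\{\eta:\ \frac1n\sum_{i=1}^n w(r(X_i))\mathbf 1\{S_i>\eta\}+\frac{R_0}{2}\,t_\delta\le\alpha\Big\},
\qquad t_\delta=\sqrt{\frac{2\log(1/\delta)}{n}} .
\end{equation}

\section{Optimal Conformal Inference with Synthetic Counterfactuals}

\subsection{Turning Synthetic Labels into Certificates}\label{sec:cert}

A \emph{certificate} is a triple $c=(\psi,h,\gamma)$, with $\psi$ and $h$ bounded and measurable and $\gamma\ge0$, such that for all $x$ and $j\in\{0,1\}$,
\begin{equation}\label{eq:cert}
\psi(x,j)\ \ge\ \psi_{h,\gamma}(x,j):=\max_{a(x)\le\rho\le b(x)}\{w(\rho)j-\rho h(x)-\gamma\varphi(x,\rho)\}.
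\end{equation}
Certificates form a convex set. We call $c$ \emph{minimal} if $\psi=\psi_{h,\gamma}$, and \emph{monotone} if $\psi(\cdot,1)\ge\psi(\cdot,0)$. Minimal certificates are monotone. The \emph{size} of $c$ is $\max\{\|\psi\|_\infty,\|h\|_\infty,\gamma\}$. Define
\[
\Lambda_\eta(c)=\E\,\psi(X,\ell_\eta)+\E_0h,\qquad
s_\eta(c)^2=\frac{\Var\psi(X,\ell_\eta)}{n}+\frac{\Var_0h}{n_0},\qquad
U_\eta=\inf_c\Lambda_\eta(c).
\]
Taking $\rho=r(x)$ in \eqref{eq:cert} and using $\E_0h=\E[rh]$ gives, in every admissible model,
\begin{equation}\label{eq:weak}
\Lambda_\eta(c)\ \ge\ L_\eta-\gamma\,\E\varphi(X,r(X))\ \ge\ L_\eta .
\end{equation}
Thus $\Lambda_\eta(c)$ bounds the miscoverage, and it can be estimated without knowing $r$.

Let $\hat m(x)$ be the probability that a synthetic label at $x$ falls outside $\Gamma_{\eta^\circ}(x)$, for a design value $\eta^\circ$ chosen before calibration. At $\eta^\circ$, the penalized SP-CCI estimate, averaged over the synthetic labels, corresponds to the certificate $\psi=\hat w(j-\hat m)+\epsilon$, $h=\hat{\tilde w}\hat m+\tilde\epsilon$, $\gamma=0$. Any other function $h$ built from $\hat m$ can be used through \eqref{eq:cert}. For a band and a guess $\hat r$ of $r$, we will consider the minimal certificate with $\gamma=0$ and
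\begin{equation}\label{eq:plug}
h=\bar p\,\mathbf 1\{\hat\Delta>0\},\qquad \hat\Delta=a+(b-a)\hat m-\hat r .
\end{equation}

\subsection{Constructing Reliable Intervals from Certificates}

Let $\hat\Lambda_\eta$ and $\hat s_\eta$ be the estimates of $\Lambda_\eta(c)$ and $s_\eta(c)$ obtained from sample means and unbiased sample variances. Let $R$ be the larger of the oscillations of $\psi$ and $h$, and write $z_u=\Phi^{-1}(1-u)$. With
\[
k=R/n,\qquad \delta'=(1-1/n)\delta,\qquad \bar s=\hat s_\eta+3k\sqrt{\log(2n/\delta)},
\]
define the upper confidence bound
\begin{equation}\label{eq:ucb}
\hat\Lambda^+_\eta(c,\delta)=\hat\Lambda_\eta+\min\Big\{z_{\delta'}\bar s+2k(\delta')^{-3/2},\ \ \bar s\sqrt{2\log(1/\delta')}+k\log(1/\delta')\Big\}.
\end{equation}
Given certificates $c_1,c_2,\dots$ and positive weights with $\sum_i\mu_i\le1$, all chosen before calibration, certified SP-CCI outputs
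\begin{equation}\label{eq:rule}
\hat\eta=\inf\big\{\eta:\ \inf_i\hat\Lambda^+_{\eta'}(c_i,\mu_i\delta)\le\alpha\ \text{ for all }\eta'\ge\eta\big\}.
\end{equation}

The \emph{full list} has fixed weights, and its first entry is any certificate built from the generator. The other entries enumerate the minimal certificates with rational $\gamma$ and $h\in\mathcal H$. Here $\mathcal H$ is the set of rational-valued simple functions on a countable algebra generating the Borel sets, so it is dense in $L^2(P_1)$ for every $P_1$. These entries are an asymptotic safeguard against a poor generator. The results below are unchanged if only the first $N_n\to\infty$ entries are used.

\subsection{Theoretical Guarantees}\label{sec:theory}

\begin{proposition}\label{prop:valid}
For every budget, list and sample size, the rule \eqref{eq:rule} is valid.
\end{proposition}

For efficiency we let $n\to\infty$ with the true model fixed. The budget, $n_0$ and $\delta$ may depend on $n$. We use two conditions.

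\textbf{(A)} The model is admissible, $P_1$ has no atoms, $r$ is not almost surely constant, and $\log(1/\delta)=o(n)$. For a constant $B\ge1$, we have $r\ge1/B$, $b\le B$, $|\varphi|\le B$ and $n_0\le Bn$. Also, $\varphi$ is $B$-Lipschitz in $\rho$, and $\E\varphi(X,r(X))\le-1/B$. The conditions on $\varphi$ hold for every band, including exact weights.

\textbf{(R)} The ratio $n_0/n$ tends to some $\kappa$. The score has a bounded conditional density $p_S(s\mid x)$, continuous in $s$ at the point $\eta^*$ under consideration.

Our main result needs only (A). Define
\begin{equation}\label{eq:J}
J_\eta(z)=\inf_c\{\Lambda_\eta(c)+z\,s_\eta(c)\}.
\end{equation}

\begin{theorem}[Optimal widening]\label{thm:main}
Assume (A). Fix $\beta\in(\limsup\delta,1)$ and $\xi>0$, and put $z=z_\delta+\Phi^{-1}(\beta)$ and $t=z/\sqrt n$. Let $\eta_n$ be any real sequence.
\begin{enumerate}
\item[(a)] If $J_{\eta_n}(z)\ge\alpha+\xi t$ for large $n$, then every sequence of valid rules $\hat\eta'$ satisfies
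\[\limsup\Pr(\hat\eta'\le\eta_n)\le\beta .\]
\item[(b)] If $J_{\eta_n}(z)\le\alpha-\xi t$ for large $n$, then there are certificates of bounded size, one for each $n$, with which the rule \eqref{eq:rule} satisfies
\[\liminf\Pr(\hat\eta\le\eta_n)\ge\beta .\]
\end{enumerate}
\end{theorem}

The best possible $\beta$-quantile of the widening is therefore the point where $J_\eta(z)$ crosses $\alpha$, up to an error $o(t)$ in the level. Part (a) applies even to rules whose generator is the true outcome law. In part (b) the certificate depends on the true model, although the rule is valid under all admissible models. The next two results determine when this dependence can be avoided.

\begin{theorem}[One rule is optimal for small budgets]\label{thm:small}
Let $\delta\to0$, and assume (A) and (R), where $L_{\eta^*}=\alpha$ and $v=-\frac{d}{d\eta}L_\eta|_{\eta^*}>0$. Let the budgets be bands such that $(b-r)/t_\delta\to A_+$ and $(r-a)/t_\delta\to A_-$ uniformly, for bounded functions $A_\pm$. With $\ell=\ell_{\eta^*}$, let $K$ be the infimum over bounded $h$ of
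\begin{equation}\label{eq:K}
K(h)=\E\big[A_+(\bar p\ell-h)_++A_-(h-\bar p\ell)_+\big]+\sqrt{\Var\big(w(r)\ell-rh\big)+\Var_0(h)/\kappa}.
\end{equation}
Then $K>0$. For every generator, the rule with the full list satisfies
\[
\hat\eta=\eta^*+\big(K/v+o_P(1)\big)\,t_\delta .
\]
For every sequence of valid rules $\hat\eta'$ and every $\xi>0$,
\begin{equation}\label{eq:dominate}
\Pr\big(\hat\eta-\eta^*\le(1+\xi)(\hat\eta'-\eta^*)\big)\to1 .
\end{equation}
With exact weights and $\alpha<1/2$, we also have $\hat\eta\le\hat\eta(0)$ on \emph{every} data set once $n$ is large. This last claim needs only $\delta\to0$ and $\log(1/\delta)=o(n)$.
\end{theorem}

By passing to subsequences, \eqref{eq:dominate} holds for the bands $[r-\epsilon_n,r+\epsilon_n]$ whenever $\epsilon_n=O(t_\delta)$. This condition cannot be weakened.

\begin{theorem}[Larger budgets require an informative generator]\label{thm:sharp}
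Let $\alpha\le1/2$, $\delta\to0$, $\log(1/\delta)=o(n)$ and $n_0/n\to\kappa<\infty$. Suppose that $0<\epsilon_n\le1/2$ and $\limsup\epsilon_n/t_\delta=\infty$. There are covariate laws and quantile regressors with the following property. For every sequence of rules $\hat\eta'$ valid for the bands $[r-\epsilon_n,r+\epsilon_n]$, there is a fixed outcome law satisfying (A) and (R) under which, along a subsequence,
\[
(\hat\eta'-\eta_n^*)/t_\delta\to\infty\quad\text{in probability},\qquad\text{where }U_{\eta^*_n}=\alpha .
\]
Under the same law, \eqref{eq:rule} with the certificate \eqref{eq:plug} of an exact generator has $\hat\eta\le\eta_n^*+O_P(t_\delta)$.
\end{theorem}

For a fixed budget, we can state the optimum explicitly and give a sufficient accuracy for the generator.

\begin{theorem}[Fixed budgets]\label{thm:fixed}
Let the budget be fixed, and assume (A) and (R), where $U_{\eta^*}=\alpha$ and $U$ has derivative $-v<0$ at $\eta^*$. Let $\beta,\xi,t$ be as in Theorem~\ref{thm:main}, and put
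\[
\sigma(c)^2=\Var\psi(X,\ell_{\eta^*})+\Var_0(h)/\kappa,\qquad
\sigma^*=\inf\{\sigma(c):\Lambda_{\eta^*}(c)=\alpha\}.
\]
\begin{enumerate}
\item[(a)] We have $\sigma^*<\infty$, and all valid rules satisfy $\limsup\Pr\big(\hat\eta'\le\eta^*+(\sigma^*-\xi)t/v\big)\le\beta$.
\item[(b)] Suppose the first certificate $c_{1,n}$ is monotone, has bounded size, and satisfies $\Lambda_{\eta^*}(c_{1,n})=\alpha+o(t)$ and $\sigma(c_{1,n})\to\sigma^*$. Suppose also that $\mu_1\to1$, or that $\delta\to0$ and $\mu_1$ is fixed. Then $\liminf\Pr\big(\hat\eta\le\eta^*+(\sigma^*+\xi)t/v\big)\ge\beta$.
\item[(c)] For a band with $a<r<b$, put $\Delta=a+(b-a)m_{\eta^*}-r$. If $\Pr(|\Delta(X)|\le u)=O(u)$ as $u\downarrow0$ and $\|\hat\Delta-\Delta\|_\infty=o(n^{-1/4})$, then \eqref{eq:plug} meets the conditions on the certificate in (b).
\item[(d)] With the full list, $\hat\eta\to\eta^*$ in probability for every generator.
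\end{enumerate}
\end{theorem}

When $\delta$ is fixed and $\sigma^*>0$, parts (a) and (b) give $\Pr(\sqrt n\,v(\hat\eta-\eta^*)/\sigma^*\le u)\to\Phi(u-z_\delta)$ for all $u>0$. No valid rule exceeds this limit at any such $u$.

\section{Examples}\label{sec:examples}

We evaluate the optimum analytically in three cases. The index $\eta$ is omitted.

\paragraph{Exact weights:} Here $A_\pm=0$. Write each variance in \eqref{eq:K} as a minimum over a centering constant, and minimize over $h(x)$ pointwise. This gives
\[
K^2=\E\big[w(r)^2m(1-m)\big]+\min_{u,u'}\E\,\frac{(w(r)m-u'-ur)^2}{1+\kappa r},
\]
attained at $h=u+\kappa(w(r)m-u'-ur)/(1+\kappa r)$. Substituting $\hat m$ for $m$ gives a natural first certificate. The corresponding constant for the benchmark \eqref{eq:real} is $R_0/2$.

\paragraph{Uniform weight errors:} For a band, \eqref{eq:cert} gives
\begin{equation}\label{eq:band}
\psi_{h,0}(\cdot,j)=w(r)j-rh+(b-r)(\bar pj-h)_++(r-a)(h-\bar pj)_+ .
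\end{equation}
As a function of $h(x)$, the conditional mean of $\psi_{h,0}+rh$ is piecewise linear. Its slopes on $(-\infty,0)$, $(0,\bar p)$ and $(\bar p,\infty)$ are $r-b$, $-\Delta$ and $r-a$, where $\Delta=(b-r)m-(r-a)(1-m)$. It is minimized at $h^*=\bar p\,\mathbf 1\{\Delta>0\}$, so
\begin{equation}\label{eq:price}
U=L+\bar p\;\E\min\{(b-r)m,\ (r-a)(1-m)\}.
\end{equation}
The minimum is at most the average with weights $1-m$ and $m$, which is $(b-a)m(1-m)$. In the setting of Sec.~\ref{sec:background} we have $\bar p(b-a)\le2\epsilon$, and hence
\[
U-L\ \le\ 2\epsilon\,\E[m(1-m)]\ \le\ \epsilon/2 .
\]
For instance, let $\alpha=0.15$ and $\epsilon=\tilde\epsilon=0.1$. Suppose that $S$ is continuous and independent of $X$, and that the estimated weights happen to be correct. The SP-CCI penalty $0.2$ already exceeds $\alpha$. In contrast, \eqref{eq:price} gives $U\le1.1L$, so every widening with miscoverage below $0.15/1.1\approx0.136$ is eventually certified.

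\paragraph{Mean-square weight errors:} Let $\varphi=(\rho-\hat r)^2-\epsilon^2$. By \eqref{eq:cert} and Lemma~\ref{lem:dual} with $z=0$, $U$ is the maximum of $\E[w(W)\ell]$ over $W\in[a,b]$ with $\E[W\mid X]=r$ and $\E(W-\hat r)^2\le\epsilon^2$. The objective equals $L+\bar p\,\E[(W-r)(\ell-m)]$. Cauchy--Schwarz therefore gives
\[
U\le L+\bar p\sqrt{\big(\epsilon^2-\E(r-\hat r)^2\big)\,\E[m(1-m)]}.
\]
Equality holds whenever the extremal $W$, for which $W-r$ is proportional to $\ell-m$, lies in $[a,b]$.

\section{Conclusion and Future Work}

The optimal widening of a valid counterfactual interval is determined by the convex program \eqref{eq:J}. For bands, the scale $\sqrt{\log(1/\delta)/n}$ separates two regimes as $\delta\to0$. At or below it, the optimum can be reached with any generator. Above it, no single rule is optimal for all outcome laws. Our optimality results do not cover discrete covariates, unbounded $n_0/n_1$, an uncertain $p$, or exponentially small $\delta$. These cases remain open here, as does an empirical study at small sample sizes.

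\appendix

\section{Further Related Work}\label{app:related}

\noindent\textbf{Calibration:} Rule \eqref{eq:rule} follows \cite{rcps}. The use of synthetic labels follows \cite{ppi,fzs}, and the weighted list is analogous to the mixtures in \cite{pzs,fzs}. The doubly robust sets of \cite{qiu,yang} have asymptotic coverage under conditions on the nuisance estimates. Finite-sample bounds with Gaussian limiting width are known for a single bounded mean \cite{am,mr}, and \eqref{eq:ucb} is an elementary bound of that kind.

\noindent\textbf{Sensitivity analysis:} The quantity $U_\eta$ has the form of a sharp bound under hidden confounding. In particular, \eqref{eq:price} is the analogue for bands of the binary-outcome formula in \cite{dgk}, and the margin and rate conditions in Theorem~\ref{thm:fixed}(c) follow that paper. Dual bounds that remain valid under misspecification appear in \cite{dgk,jls}.

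\noindent\textbf{Lower bounds:} Hiding structure in a fine random partition is an established device \cite{rr,barber}. Its multiscale use in Theorem~\ref{thm:sharp} is modeled on slow-rate results for the Bayes error \cite{adg}. The duality between a testing modulus and bias plus standard deviation comes from Gaussian optimal recovery \cite{donoho,ak}, and its $\chi^2$ form is used in \cite{dn}. The main additional steps here are Lemmas~\ref{lem:bounded} and~\ref{lem:smooth}. They make both sides of this duality bounded at a cost $o(t)$, uniformly in the budget.

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:valid}]
Fix $c$ and $\eta$. The difference $D=\Lambda_\eta-\hat\Lambda_\eta$ is a sum of independent centered terms, each bounded by $k$, with total variance $s^2=s_\eta(c)^2$. Bernstein's inequality gives $\Pr(D>s\sqrt{2x}+kx)\le e^{-x}$. We also claim that
\begin{equation}\label{eq:be}
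\Pr(D>z_us+2ku^{-3/2})\le u\qquad(0<u\le1/2).
\end{equation}
The case $s=0$ is trivial. If $0<s<2k/u$, apply Chebyshev's inequality at $s/\sqrt u$. Otherwise $k/s\le u/2$. The Berry--Esseen theorem for independent summands, whose constant is below $1$ \cite{shev}, bounds the Kolmogorov distance between $D/s$ and $N(0,1)$ by $k/s$. Hence $\Pr(D>sz_{u-k/s})\le u$. Since $\Phi'\ge\sqrt{2/\pi}\,(1-\Phi)$ on $[0,\infty)$, we have $s(z_{u-k/s}-z_u)\le\sqrt{2\pi}\,k/u\le2ku^{-3/2}$. This proves \eqref{eq:be}.

By \cite[Theorem 10]{mp}, for $N\ge2$ i.i.d.\ variables with range $R$, the standard deviation exceeds the sample standard deviation by more than $R\sqrt{2\log(1/u)/(N-1)}$ with probability at most $u$. Apply this to each arm with $u=\delta/(2n)$. The triangle inequality gives $\Pr(s>\bar s)\le\delta/n$. The margin in \eqref{eq:ucb} is nondecreasing in $\bar s$, and with $s$ in place of $\bar s$ it is a constant that $D$ exceeds with probability at most $\delta'$. Thus $\Pr(\hat\Lambda_\eta^+(c,\delta)<\Lambda_\eta(c))\le\delta$.

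By \eqref{eq:weak} and a union bound, $\Pr(\inf_i\hat\Lambda^+_\eta(c_i,\mu_i\delta)<L_\eta)\le\delta$ for each $\eta$. Let $\eta_0=\min\{\eta:L_\eta\le\alpha\}$, which exists by right continuity. For $\eta<\eta_0$, the event $\hat\eta<\eta$ implies $\inf_i\hat\Lambda_\eta^+\le\alpha<L_\eta$, so it has probability at most $\delta$. Letting $\eta\uparrow\eta_0$ gives $\Pr(\hat\eta<\eta_0)\le\delta$.
\end{proof}

\begin{lemma}\label{lem:mono}
If $c$ is monotone and $\eta'\ge\eta$, then $\hat\Lambda^+_{\eta'}(c,\delta)\le\hat\Lambda^+_\eta(c,\delta)+k\log(1/\delta')$.
\end{lemma}

\begin{proof}
From $\eta$ to $\eta'$, each observed value of $\psi$ decreases by some $d_i\in[0,R]$. Let $\bar d$ be their mean. Their sample variance is at most $2R\bar d$, so $\hat s_{\eta'}\le\hat s_\eta+\sqrt{2k\bar d}$. With $x=\log(1/\delta')$, the margin is $\sqrt{2x}$-Lipschitz in $\bar s$. The bound therefore increases by at most $-\bar d+2\sqrt{kx\bar d}\le kx$.
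\end{proof}

\section{Efficiency Guarantees and Matching Lower Bounds}

We assume (A) and use the notation of Theorem~\ref{thm:main}. For large $n$, $z$ is bounded away from zero, $z\asymp1+z_\delta$, and $t\to0$. Constants $C$ depend only on $B$ and the true model. We omit $\eta$ when it is clear.

\subsection{Achievability}

\begin{lemma}\label{lem:power}
Suppose the list contains monotone certificates $c_n$ of bounded size with $\Lambda_{\eta_n}(c_n)+zs_{\eta_n}(c_n)\le\alpha-\xi t$. Suppose that their weights tend to $1$, or that their weights are bounded away from zero and $\delta\to0$. Then $\liminf\Pr(\hat\eta\le\eta_n)\ge\beta$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $\delta$ and $\sqrt n\,s$ converge. We have $k=O(1/n)$ and $\bar s=s+o_P(n^{-1/2})$. If $\lim\delta>0$, use the first term of the minimum in \eqref{eq:ucb}. If $\delta\to0$, use the second term and $z_\delta\sim\sqrt{2\log(1/\delta)}$. In both cases the margin is at most $z_\delta s+o_P(t)$, and the remainder in Lemma~\ref{lem:mono} is $O(t^2)$. Hence
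\[
\sup_{\eta'\ge\eta_n}\hat\Lambda^+_{\eta'}\le\alpha-\xi t+\big(\hat\Lambda_{\eta_n}-\Lambda_{\eta_n}-\Phi^{-1}(\beta)s\big)+o_P(t).
\]
If $\sqrt n\,s\to0$, the bracket is $o_P(t)$. Otherwise, by Berry--Esseen, it is nonpositive with probability tending to $\beta$.
\end{proof}

\begin{lemma}\label{lem:bounded}
We have $U\le J(z)\le U+Ct$. For each $\xi\in(0,1]$ and large $n$, some monotone certificate satisfies $\Lambda+zs\le J(z)+\xi t$ and has size bounded independently of $n$ and $\eta$.
\end{lemma}

\begin{proof}
The choice $h=0$, $\gamma=0$ shows that $U\le B$. By \eqref{eq:weak}, any certificate with $\Lambda\le B+1$ has $\gamma\le B(B+1)$. Put $H_0=1+B^2(B+1)$. For such $\gamma$, the maximum in \eqref{eq:cert} is attained at $\rho=a$ when $h\ge H_0$, and at $\rho=b$ when $h\le-H_0$. Since $a\le r\le b$, it follows that
\begin{equation}\label{eq:clip}
\text{clipping $h(x)$ to $[-H_0,H_0]$ does not increase $\psi_{h,\gamma}(x,j)+r(x)h(x)$.}
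\end{equation}
So $U$ is approached by certificates of size at most $C$, which proves the first claim.

Now take $c$ with $\Lambda+zs\le J(z)+\xi t/2$. For large $n$ we have $U\le\Lambda\le B+1$ and $zs\le Ct$. Hence $\gamma\le B(B+1)$ and $\Var\psi+\Var_0h\le C$. Put $u=\E_0h$ and $u'=\E\psi=\Lambda-u$. The variable $\psi+rh+\gamma\varphi(X,r)-w(r)\ell$ is nonnegative and has mean at most $C$, so $\E|\psi+rh|\le C$. The identity
\[
(r-1)u=(\psi+rh)-(\psi-u')-r(h-u)-\Lambda
\]
and $\E|r-1|>0$ give $|u|,|u'|\le C$. For $H\ge H_0$, the set $G=\{|h|>H\}$ therefore has probability at most $C/H^2$ under both $P_0$ and $P_1$.

On $G$, clip $h$ to $[-H_0,H_0]$ and use the minimal $\psi$. Off $G$, keep $h$ and replace $\psi$ by $\min(\psi,H')$. Here $H'$ is a constant exceeding both $|u'|$ and all values of $|\psi_{h,\gamma}|$ with $|h|\le H$. The result is a certificate whose size is bounded in terms of $H$. By \eqref{eq:clip}, $\Lambda$ has not increased. The squared deviations from $u'$ and $u$ have not increased off $G$, and are at most $C$ on $G$. Thus $zs$ has increased by at most $Ct/H$, which is below $\xi t/2$ for large $H$.

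Finally, wherever $\psi(x,0)>\psi(x,1)$, replace both values by $m\psi(x,1)+(1-m)\psi(x,0)$. This number is at least $\psi_{h,\gamma}(x,1)\ge\psi_{h,\gamma}(x,0)$. We obtain a monotone certificate with the same mean and no larger variance.
\end{proof}

Lemmas~\ref{lem:power} and~\ref{lem:bounded}, applied with a smaller $\xi$, prove Theorem~\ref{thm:main}(b).

\subsection{The Converse}

A \emph{relaxed model} is a law $M$ of $(X,Y,W)$ with $a(X)\le W\le b(X)$ and $\E_MW=1$. Under $M$, treated data have the law of $(X,Y)$, and control covariates have the law $G\mapsto\E_M[W\mathbf 1\{X\in G\}]$. The weight $W$ may depend on $Y$. In all constructions, control outcomes and synthetic labels keep their original conditional laws given the covariates, so they count as part of the rule's randomization.

\begin{lemma}\label{lem:hash}
Let $M$ be a relaxed model whose covariate law $M_X$ has no atoms, with $\E_M\varphi(X,W)<0$ and $\E_M[w(W)\ell_\eta]>\alpha$. Then every valid rule has $\Pr_M(\hat\eta'\le\eta)\le\delta$, at every sample size.
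\end{lemma}

\begin{proof}
Represent $(Y,W)=F(X,V)$, where $V$ is uniform and independent of $X$, and the second coordinate of $F(x,\cdot)$ lies in $[a(x),b(x)]$. Partition the covariate space into $N$ cells of equal $M_X$-mass. Draw independent uniforms $V_1,\dots,V_N$, and set $(y_N(x),r_N(x))=F(x,V_i)$ on cell $i$.

The $M_X$-integral of a bounded function of $(x,y_N(x),r_N(x))$ is a sum of $N$ independent terms of size $O(1/N)$. As $N\to\infty$, it converges in probability to the corresponding expectation under $M$. In particular, $\int r_N\,dM_X\to1$.

Since $r$ is not constant, there are points with $a(x_-)<1<b(x_+)$. Mix $M_X$ with an atom of mass $\lambda_N$ at one of them, and redefine $r_N$ there as $a(x_-)$ or $b(x_+)$, so that $r_N$ has mean exactly $1$. This is possible with $\lambda_N\to0$ in probability. With this treated covariate law, ratio $r_N$ and outcome $Y(1)=y_N(X)$, we obtain a model satisfying ignorability. With probability tending to one, it is admissible and has $L_\eta>\alpha$.

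Let $\chi$ be the conditional probability of $\{\hat\eta'\le\eta\}$ given the treated pairs and the control covariates, and put
\[
I_N=\int\chi\big((x_i,y_N(x_i))_{i\le n},(\tilde x_j)_{j\le n_0}\big)\prod_jr_N(\tilde x_j)\;dM_X^{\otimes(n+n_0)}\ \le\ B^{n_0}.
\]
Validity gives $(1-\lambda_N)^{n+n_0}I_N\le\delta$ with probability tending to one, so $\limsup_N\E_V I_N\le\delta$. When all covariates lie in distinct cells, averaging over the $V_i$ gives independent draws of $(Y,W)$ given $X$. The remaining covariate configurations have measure at most $(n+n_0)^2/N$. Hence $\E_VI_N\to\Pr_M(\hat\eta'\le\eta)$.
\end{proof}

We use the Kneser--Fan minimax theorem \cite[Theorem 4.2]{sion}. It states that $\max_F\inf_{\mathcal C}\Pi=\inf_{\mathcal C}\max_F\Pi$ when $F$ is compact and convex, $\mathcal C$ is convex, and $\Pi$ is concave and upper semicontinuous on $F$ and convex on $\mathcal C$.

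\begin{lemma}\label{lem:dual}
For every $z\ge0$ there are functions $f(X,\ell)\ge-1$, $g(X)$ and $\rho(X,\ell)\in[a(X),b(X)]$ such that
\begin{gather}
\E f=\E_0g=0,\qquad n\,\E f^2+n_0\,\E_0g^2\le z^2,\label{eq:ball}\\
\E[(1+f)\rho\mid X]=r(1+g),\qquad \E[(1+f)\varphi(X,\rho)]\le0,\qquad \E[(1+f)w(\rho)\ell]\ge J(z).\label{eq:primal}
\end{gather}
\end{lemma}

\begin{proof}
The set $F$ defined by \eqref{eq:ball} is convex and weakly compact. Let $\Pi=\E[(1+f)\psi]+\E_0[(1+g)h]$. By Cauchy--Schwarz, $\max_F\Pi=\Lambda(c)+zs(c)$. The minimax theorem gives $(f,g)\in F$ with $\inf_c\Pi=J(z)$. Adding a nonnegative bounded function to $\psi$ preserves \eqref{eq:cert}, so finiteness of this infimum forces $1+f\ge0$.

For a minimal certificate, measurable selection shows that $\Pi$ is the maximum, over functions $\rho(X,\ell)\in[a,b]$, of
\[
\E\big[(1+f)\big(w(\rho)\ell-\rho h-\gamma\varphi(X,\rho)\big)\big]+\E_0[(1+g)h].
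\]
These functions $\rho$ form a convex, weakly compact subset of $L^2(P)$. The expression is affine in $(h,\gamma)$. It is concave and norm continuous in $\rho$, hence weakly upper semicontinuous. A second application of the minimax theorem gives a $\rho$ for which it is at least $J(z)$ for all $(h,\gamma)$. Scaling $h$, letting $\gamma\to\infty$, and taking $(h,\gamma)=(0,0)$ give the three relations in \eqref{eq:primal}.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $z>0$ with $t=z/\sqrt n$ sufficiently small, and put $\tau=t^{1/3}$. There is a relaxed model $M^*$ with
\[
\E_{M^*}\varphi<0,\qquad \E_{M^*}[w(W)\ell]\ge J(z)-C\tau t .
\]
Its treated and control laws have densities $1+f^*$ and $1+g^*$ with respect to $P$ and $P_0$, where $|f^*|,|g^*|\le3\tau$ and $(n\E f^{*2}+n_0\E_0g^{*2})^{1/2}\le(1+C\tau)z$.
\end{lemma}

\begin{proof}
We first work with measures on $(X,\ell,W)$. Let $M_0$ be the true law, with $W=r(X)$. Let $M$ be the law from Lemma~\ref{lem:dual}, with density $1+f$ and $W=\rho(X,\ell)$. Write $f=\bar f(X)+\zeta(X)(\ell-m(X))$, with $\zeta=0$ where $m\in\{0,1\}$. Define
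\[
G_1=\{|\bar f|>\tau\text{ or }|g|>\tau\},\qquad G_2=\{|\zeta|>\tau\}\setminus G_1 .
\]
We have $\E f^2\le t^2$ and $\E g^2\le Bt^2$. Hence $P_1(G_1)\le Ct^2/\tau^2=C\tau t$, and $M(X\in G_1)\le P_1(G_1)+tP_1(G_1)^{1/2}\le C\tau t$.

\emph{Truncation.} On $G_1$, replace $M$ by $M_0$. On $G_2$, keep $(X,W)$ and replace $\ell$ by a Bernoulli$(m(X))$ variable maximally coupled with it given $X$. The mass relabeled in this way is
\[
\E[|\zeta|m(1-m)\mathbf 1_{G_2}]\le\E f^2/\tau\le\tau t .
\]
The resulting measure $M_1$ is within $C\tau t$ of $M$ in total variation. Its treated density is $1+f_1$, where $f_1$ equals $0$ on $G_1$, $\bar f$ on $G_2$, and $f$ elsewhere. By \eqref{eq:primal}, its control density is $1+g_1$ with $g_1=g\mathbf 1_{G_1^c}$. Thus $|f_1|,|g_1|\le2\tau$, neither $L^2$ norm has increased, and $|\E f_1|,|\E_0g_1|\le C\tau t$.

\emph{Normalization.} The functions $1$ and $r$ are linearly independent in $L^2(P_1)$. So some $\nu$ in their span satisfies $\E\nu=-\E f_1$, $\E[r\nu]=-\E_0g_1$ and $\|\nu\|_\infty\le C\tau t$. Set
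\[
M^*=(1-\lambda)(M_1+\nu(X)M_0)+\lambda M_0,\qquad\lambda=C'\tau t .
\]
For a large constant $C'$, this is a nonnegative measure with total mass $1$ and $\E_{M^*}W=1$, and $\E_{M^*}\varphi\le C\tau t-\lambda/B<0$. It is within $O(\tau t)$ of $M$ in total variation, which gives the bound on $\E_{M^*}[w(W)\ell]$.

We have $f^*=(1-\lambda)(f_1+\nu)$ and $g^*=(1-\lambda)(g_1+\nu)$. The stated bounds on these functions follow, since $\sqrt{n+n_0}\,\|\nu\|_\infty\le C\tau z$. Finally, draw $Y$ given $(X,\ell)$ from its true conditional law. This leaves the densities unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The function $J$ is concave, $J(0)=U$, and $J(z)-U\le Ct$. For a small fixed $\theta>0$, we therefore have $J((1-\theta)z)\ge J(z)-C\theta t\ge\alpha+\xi t/2$. Apply Lemma~\ref{lem:smooth} at $(1-\theta)z$. For large $n$, Lemma~\ref{lem:hash} gives $\Pr_{M^*}(\hat\eta'\le\eta_n)\le\delta$. Let $\mathcal L$ be the likelihood ratio of the data under $M^*$ against the true model. For every $y>0$,
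\begin{equation}\label{eq:np}
\Pr(\hat\eta'\le\eta_n)\le y\delta+\E(1-y\mathcal L)_+ .
\end{equation}
Here $\mathcal L=\prod_i(1+u_i)$, where the $n+n_0$ variables $u_i$ are independent, centered and bounded by $3\tau$. Their total variance $d^2$ satisfies $d\le(1-\theta+o(1))z$. Since $|\log(1+u)-u+u^2/2|\le|u|^3$ for $|u|\le1/2$, and $\Var\sum_iu_i^2\le9\tau^2d^2$,
\[
\log\mathcal L=\sum_iu_i-d^2/2+O_P\big(\tau(d+d^2)\big).
\]
It suffices to consider subsequences along which $\delta$ converges.

Suppose $\delta\to0$. Then $z^2/2\sim\log(1/\delta)$ and $\sum_iu_i=O_P(z)$, so $\log\mathcal L\ge-((1-\theta)^2+o_P(1))\log(1/\delta)$. With $y=\delta^{-(1-\theta)}$, both terms in \eqref{eq:np} tend to zero.

Suppose $\delta\to\delta_0>0$, and pass to a further subsequence with $d\to d_0$. By Lindeberg's theorem, $\log\mathcal L$ converges in law to $d_0Z-d_0^2/2$, with $Z\sim N(0,1)$. Take $y=\exp(d_0z_{\delta_0}-d_0^2/2)$. If $d_0>0$, the last term in \eqref{eq:np} tends to $\Phi(d_0-z_{\delta_0})-y\delta_0$. If $d_0=0$, it tends to zero and $y=1$. In both cases the right side of \eqref{eq:np} tends to $\Phi(d_0-z_{\delta_0})\le\beta$.
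\end{proof}

The same lemmas give a statement for each finite $n$:
\begin{equation}\label{eq:barrier}
U_\eta>\alpha\quad\Longrightarrow\quad\Pr(\hat\eta'\le\eta)\le\delta\ \text{ for every valid rule.}
\end{equation}
To see this, take $z=0$ in Lemma~\ref{lem:dual}, so that $f=g=0$. Mix in a small amount of $M_0$ to make the budget strict, and apply Lemma~\ref{lem:hash}. The law of the data is the true one.

\subsection{Small, Large and Fixed Budgets}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Since $v=\E[w(r)p_S(\eta^*\mid X)]>0$, condition (R) gives $0<m_{\eta^*}<1$ with positive probability. Hence $K^2\ge\E[w(r)^2m_{\eta^*}(1-m_{\eta^*})]>0$.

Fix $\beta\in(0,1)$, so that $t\sim t_\delta$, and let $\eta_n\to\eta^*$. By \eqref{eq:band}, the minimal certificate $c_h=(\psi_{h,0},h,0)$ satisfies
\begin{equation}\label{eq:local}
\Lambda_{\eta_n}(c_h)+zs_{\eta_n}(c_h)=L_{\eta_n}+(K(h)+o(1))\,t,
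\end{equation}
uniformly over $\|h\|_\infty\le H$, for each fixed $H$. In particular, $J_{\eta_n}(z)\le L_{\eta_n}+O(t)$.

Take $(\psi_n,h_n,\gamma_n)$ from Lemma~\ref{lem:bounded}, with tolerance $\xi'$. Since $\varphi\equiv-1$, the difference $\psi_n-\psi_{h_n,0}$ is nonnegative. It is also bounded and has mean $O(t)$, so it tends to zero in $L^2(P)$. Removing it does not increase $\Lambda$ and changes $zs$ by $o(t)$. As $\xi'$ is arbitrary, \eqref{eq:local} gives $J_{\eta_n}(z)\ge L_{\eta_n}+(K-o(1))t$.

Let $\eta_n^\pm=\eta^*+(K\pm\xi)t_\delta/v$, so that $L_{\eta^\pm_n}=\alpha-(K\pm\xi+o(1))t$. Theorem~\ref{thm:main}(a) applies at $\eta_n^-$ for every $\beta$. Thus $\Pr(\hat\eta'\le\eta_n^-)\to0$ for all valid rules, including $\hat\eta$. The map $h\mapsto K(h)$ is continuous in $L^2(P_1)$, so some $h\in\mathcal H$ has $K(h)\le K+\xi/2$. By \eqref{eq:local}, Lemma~\ref{lem:power} applies at $\eta_n^+$ for every $\beta$, and $\Pr(\hat\eta\le\eta_n^+)\to1$. This proves the expansion of $\hat\eta$ and \eqref{eq:dominate}.

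For the last claim, consider the list entry $h=0$, $\gamma=0$, for which $\psi=w(r)j\in[0,R_0]$. At every $\eta>\hat\eta(0)$, we have $\hat\Lambda_\eta\le\alpha-R_0t_\delta/2$. Since $\alpha<1/2\le R_0/2$, this gives $\hat s_\eta^2\le\alpha(R_0-\alpha)/(n-1)$. The margin in \eqref{eq:ucb} is therefore at most $(\sqrt{\alpha(R_0-\alpha)}+o(1))t_\delta$, with a deterministic $o(1)$. This is below $R_0t_\delta/2$ for large $n$, so $\hat\eta\le\hat\eta(0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $P_1$ be uniform on $[0,1]$. Let $r=1$ on $[0,\alpha)$, and let $r$ equal $1/2$ and $3/2$ on the two halves of $[\alpha,1]$. Take $\hat q_{\rm lo}=\hat q_{\rm hi}=0$, $Y(0)=0$ and $Y\ge0$, so that $S=Y$.

Choose $n_1'<n_2'<\cdots$ such that $\epsilon_n/t_\delta\ge4^i$ and $\delta\le2^{-i}$ at $n=n_i'$. Split $[0,\alpha)$ into blocks of lengths $\alpha2^{-i}$, $i\ge1$. Split block $i$ into $2^i(n_i')^2$ equal cells. In each cell, an independent fair sign selects one half to have $\vartheta(x)=3/4$, and the other half has $\vartheta(x)=1/4$. For $x<\alpha$, let $Y$ be uniform on $[2,3]$ with probability $\vartheta(x)$, and uniform on $[0,1]$ otherwise. For $x\ge\alpha$, let $Y$ be uniform on $[1,2]$.

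For every choice of signs, (A) holds, and (R) holds at every point of $(1,2)$. For $\eta\in[3/2,2]$, formula \eqref{eq:price} gives
\[
L_\eta=\alpha/2+(1-\alpha)(2-\eta),\qquad U_\eta=L_\eta+\bar p\epsilon_n\big[\alpha/4+(1-\alpha)(2-\eta)\big].
\]
The slope of $U$ lies in $[-3/2,-1/2]$, with $U_{3/2}\ge\alpha$ and $U_2\le5\alpha/8$. So $\eta_n^*\in[3/2,2-\alpha/4]$, and it does not depend on the signs.

Take $n=n_i'$. Setting $\vartheta=1/2$ on block $i$ raises $U_\eta$ by $e_i=\bar p\epsilon_n\alpha2^{-i}/4$. This flattened model thus has $U_{\eta_i}>\alpha$ at $\eta_i=\eta_n^*+e_i/2<2$. By \eqref{eq:barrier}, it gives the event $\{\hat\eta'\le\eta_i\}$ probability at most $2^{-i}$.

Now average the original model over the signs of block $i$. Unless two treated covariates share a cell of that block, the conditional law of the data is that of the flattened model. Such a collision has probability at most $2^{-i}$. Hence the average of $\Pr(\hat\eta'\le\eta_i)$ over all signs is at most $2^{1-i}$. These bounds are summable, so for some fixed choice of signs, $\Pr(\hat\eta'\le\eta_i)\to0$. Since $e_i/t_\delta\ge\bar p\alpha2^{i}/4\to\infty$, the first claim follows.

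With an exact generator, $\hat r=r$ and $\eta^\circ=2$, the certificate \eqref{eq:plug} has $\Lambda_\eta=U_\eta$ on $[3/2,2]$. Lemma~\ref{lem:power} at $\eta_n^*+Ct_\delta$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
(a) Let $\eta_n\to\eta^*$, and take $c_n$ from Lemma~\ref{lem:bounded} with tolerance $\xi'$. By (R), $\Lambda_{\eta^*}(c_n)\to\alpha$ and $\sqrt n\,s_{\eta_n}(c_n)=\sigma(c_n)+o(1)$. Take a subsequence attaining $\liminf\sigma(c_n)$ along which $(\psi_n(\cdot,0),\psi_n(\cdot,1),h_n,\gamma_n)$ converges weakly in $L^2(P_1)^3\times\mathbb R$. By Mazur's lemma, convex combinations of its tails converge in norm, and almost everywhere along a further subsequence. After a change on a null set, the limit is a certificate $c$.

By linearity, $\Lambda_{\eta^*}(c)=\alpha$. By convexity, $\sigma^*\le\sigma(c)\le\liminf\sigma(c_n)<\infty$. As $\xi'$ is arbitrary,
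\[
J_{\eta_n}(z)\ge U_{\eta_n}+(\sigma^*-o(1))\,t .
\]
At $\eta_n=\eta^*+(\sigma^*-\xi)t/v$, the right side is $\alpha+(\xi-o(1))t$. Apply Theorem~\ref{thm:main}(a).

(b) Write $c_n=c_{1,n}$ and $v_n=\E[(\psi_n(X,1)-\psi_n(X,0))p_S(\eta^*\mid X)]$. By (R) and dominated convergence,
\[
\Lambda_{\eta^*+u}(c_n)=\Lambda_{\eta^*}(c_n)-uv_n+o(u)\quad\text{as }u\to0,\text{ uniformly in }n .
\]
The left side is at least $U_{\eta^*+u}=\alpha-uv+o(u)$. Letting $n\to\infty$ and then $u\to0$ from each side shows that $v_n\to v$. At $\eta_n=\eta^*+(\sigma^*+\xi)t/v$, we therefore have $\Lambda_{\eta_n}(c_n)+zs_{\eta_n}(c_n)=\alpha-\xi t+o(t)$. Apply Lemma~\ref{lem:power}.

(c) The three slopes listed after \eqref{eq:band} are almost surely nonzero. So every certificate with $\Lambda_{\eta^*}=\alpha$ has $h=h^*$ and $\psi=\psi_{h^*,0}$ almost surely, and this certificate determines $\sigma^*$. The function $h$ in \eqref{eq:plug} differs from $h^*$ only where $|\Delta|\le\|\hat\Delta-\Delta\|_\infty$. This set has vanishing probability, so $\sigma(c_n)\to\sigma^*$. Moreover,
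\[
\Lambda_{\eta^*}(c_n)-\alpha=\bar p\,\E[|\Delta|\mathbf 1\{h\ne h^*\}]=O(\|\hat\Delta-\Delta\|_\infty^2)=o(t).
\]

(d) The function $U$ is nonincreasing, since it is an infimum over minimal certificates. For $\eta>\eta^*$ we thus have $U_\eta<\alpha$. On minimal certificates, $\Lambda_\eta$ is continuous in $(h,\gamma)\in L^2(P_1)\times[0,\infty)$, so some fixed list entry has $\Lambda_\eta<\alpha$. Its margin tends to zero, and Lemma~\ref{lem:mono} gives $\Pr(\hat\eta\le\eta)\to1$.

For $\eta<\eta^*$, let $e=U_\eta-\alpha>0$. The event $\hat\eta<\eta$ requires $\hat\Lambda_\eta^+(c_i,\mu_i\delta)<\Lambda_\eta(c_i)-e/2$ for some $i$. The $i$th such event has probability at most $\mu_i$, so by dominated convergence it suffices to show that each has vanishing probability. If $s_\eta(c_i)\to0$, this follows from Chebyshev's inequality. That covers all entries $i\ge2$, as well as any first certificate of bounded size, such as the generator-based certificates of Sec.~\ref{sec:cert}. Part (d) is understood with such a first certificate.
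\end{proof}

\end{document}
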